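\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,times,amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{THEOREM}[section]
\newtheorem{lemma}[thm]{LEMMA}
\theoremstyle{definition}
\newtheorem{definition}[thm]{DEFINITION}
\theoremstyle{remark}
\newtheorem{remark}[thm]{REMARK}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}[1]{1_{\{#1\}}}

\begin{document}

\title{A critical mixing exponent for stopping problems\\ with total reward criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Palczewski and Stettner solved an infinite horizon stopping problem for an ergodic Feller process with bounded continuous rewards, a running reward $f$ of negative invariant mean, and a non-negative discount rate that may vanish. Their functional truncates every stopping time. We determine how slowly the process may mix if their value is to remain the value of the classical, untruncated problem. Suppose that $-a\le f\le b$ and that the truncated value stays finite when $f$ is raised by $\delta\in[0,a)$. The two values agree if the total variation distance to equilibrium is $o(t^{-p})$, where $p=b(a-\delta)/(a(b+\delta))$. The rate $O(t^{-p})$ is not enough. We construct a process with this rate for which the truncated value is zero, although a finite stopping time earns a positive amount with probability one and, if $\delta>0$, has an infinite expected reward. When the truncated value is finite for every running reward of negative mean, the threshold moves from a power to the slowly varying functions. At almost every starting point, with respect to the invariant measure, the values agree without any rate.
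\end{abstract}

\section{Introduction}

The owner of a firm or a mine who can choose when to sell it collects a running profit, of either sign, until the sale and a lump sum at the sale. If the economy is described by a Markov process $(X_t)$ and the interest rate by a function $r\ge0$, the present value of selling at time $t$ is
\[
Y_t=\int_0^t e^{-\alpha_s}f(X_s)\,ds+e^{-\alpha_t}g(X_t),\qquad \alpha_t=\int_0^t r(X_s)\,ds .
\]
For bounded rewards and $\inf r>0$ the process $(Y_t)$ is bounded. When the interest rate may vanish, $Y_\tau$ need not have an expectation, and there are two ways to proceed. The classical one \cite{CRS} admits every stopping time whose final loss is integrable:
\begin{equation}\label{eq:v}
v(x)=\sup\big\{\E^x\{Y_\tau\}:\ \tau\text{ is admissible at }x\big\}.
\end{equation}
Here $\tau$ is called \emph{admissible at $x$} if $\int_0^\tau e^{-\alpha_s}ds<\infty$ $\PP^x$-a.s.\ and $\E^x\{Y_\tau^-\}<\infty$. For $r\equiv0$ the first requirement says that $\tau$ is finite. In general it ensures that $Y_\infty=\lim_{t\to\infty}Y_t$ exists on $\{\tau=\infty\}$. The other way, taken by Palczewski and Stettner \cite{PS14}, is to truncate:
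\begin{equation}\label{eq:w}
w(x)=\sup_\tau\limsup_{T\to\infty}\E^x\{Y_{\tau\wedge T}\}=\sup_{\sigma\text{ bounded}}\E^x\{Y_\sigma\}.
\end{equation}
Thus $w$ is the limit of the finite horizon values, and $w\le v$.

Problem \eqref{eq:w} is solved in \cite{PS14} for ergodic Feller processes and rewards $f$ of negative invariant mean. The central assumption there is that the value remains finite when $f$ is increased by a positive constant. For $r\equiv0$ it implies that
\[
\tau^*=\inf\{t\ge0:\ g(X_t)\ge w(X_t)\}
\]
is integrable and attains $w$ \cite[Theorem 2.11]{PS14}. The assumption is verified when the process approaches equilibrium at an integrable rate, or obeys a large deviations bound. The extensions to unbounded terminal rewards \cite{PS16a} and to impulse control \cite{PS16b} retain both the truncation and the integrable rate. The truncation can be dropped for integrable stopping times, see \cite[Remarks 2.5 and 2.15]{PS14} and \cite[Lemma 4.2]{PS16a}. This leaves open whether a stopping time with an infinite mean can earn more than $\tau^*$.

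For general reward processes $v$ can exceed $w$. The classical criteria for equality rest on uniform integrability or on integrable suprema of the reward \cite[Chapter 4]{CRS}, and the assumption just described provides neither. For a random walk with independent increments and a negative drift, equality follows from the extension of Wald's lemma by Robbins and Samuel \cite{RS}: an admissible stopping time has a finite mean. Wald equations and moment bounds for Markov random walks \cite{Al,FL} go in the other direction, from integrability of the time to that of the stopped sum. The obstruction to equality is the doubling strategy. In a fair game it produces losses with a tail of order at least $1/T$ \cite{AGY,No}; the theory of unfavourable games goes back to Dubins and Savage \cite{DS}. Our examples use this old mechanism.

The aim of this paper is to find the exact speed of mixing that rules it out. We work in the setting of \cite{PS14}. The process $(X_t)$ is a standard Markov process on a locally compact separable metric space $E$, with filtration $(\F_t)$, shifts $(\theta_t)$ and transition probabilities $P_t(x,\cdot)$. We fix $a,b>0$ and make the following standing assumptions:
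\begin{description}
\item[(A1)] $P_t\,\mathcal C_0\subseteq\mathcal C_0$, where $\mathcal C_0$ consists of the continuous functions that vanish at infinity.
\item[(A2)] There is a probability measure $\mu$ such that, for each $x\in E$,
\[
\beta_x(t):=\sup_{D\text{ Borel}}|P_t(x,D)-\mu(D)|\to0\qquad\text{as }t\to\infty .
\]
\item[(A3)] The functions $f,g,r$ are bounded and continuous, $r\ge0$, $-a\le f\le b$ and $\mu(f)<0$.
\end{description}
For $\delta\ge 0$ and a starting point $x$ we also consider the condition
\begin{description}
\item[(E$_\delta$)] $\displaystyle\sup_{\sigma\text{ bounded}}\E^x\Big\{\int_0^\sigma e^{-\alpha_s}\big(f(X_s)+\delta\big)ds\Big\}<\infty$.
\end{description}
The central assumption of \cite{PS14}, labelled there (B1) for $r\equiv0$ and (E1) in general, is that every $x$ satisfies (E$_\delta$) for some $\delta>0$. Our main result shows that the size of this margin determines the critical speed.

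\begin{thm}\label{thm:main}
Let $0\le\delta<a$ and
\begin{equation}\label{eq:p}
p=\frac{b\,(a-\delta)}{a\,(b+\delta)}\in(0,1].
\end{equation}
\begin{itemize}
\item[i)] Under (A1)--(A3), $v=w$ $\mu$-almost everywhere. Moreover, $v(x)=w(x)$ at every point $x$ that satisfies (E$_\delta$) and
\[
\liminf_{t\to\infty}\,t^p\beta_x(t)=0 .
\]
\item[ii)] There is a problem on a closed subset of $\mathbb R$, with $g\equiv r\equiv0$, that satisfies (A1)--(A3), (E$_\delta$) at every point, and
\begin{equation}\label{eq:rate}
\beta_x(t)\le C\,(1+|x|)^p\,(1+t)^{-p},\qquad x\in E,\ t\ge0,
\end{equation}
and has the following properties. The function $w$ is continuous. For a half-line of starting points $w(x)=0$, while a finite stopping time $\tau$ gives $Y_\tau\ge a$ $\PP^x$-a.s. If $\delta>0$, then $v(x)=\infty$ at these points.
\end{itemize}
\end{thm}

So, given $a$, $b$ and $\delta$, a bound $\beta_x(t)=O(h(t))$ guarantees $v(x)=w(x)$ under (E$_\delta$) if and only if $\liminf_{t\to\infty} t^ph(t)=0$. For $|f|\le1$ the exponent is $(1-\delta)/(1+\delta)$. Every integrable $h$ passes this test. Hence, for $r\equiv0$ and under the mixing assumptions of \cite[Theorem 1.1]{PS14}, the rule $\tau^*$ is optimal among all admissible stopping times. On the other hand, for $\delta>0$ the problem in (ii) satisfies every assumption of \cite[Theorem 2.11]{PS14}. That theorem recommends stopping at once for nothing, although a sure profit with an infinite mean is available.

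For $\delta>0$ we also obtain $w(x)=0$ and $v(x)=\infty$, under (E$_\delta$) and \eqref{eq:rate}, for a process whose invariant measure has full support, and for a strongly Feller process. A process with both of these properties has $v\equiv w$.

One might hope that the gap closes when the truncated problem is well posed for all rewards at once:
\begin{description}
\item[(E$_*$)] $\displaystyle\sup_{\sigma\text{ bounded}}\E^x\Big\{\int_0^\sigma e^{-\alpha_s}\phi(X_s)ds\Big\}<\infty$ for every bounded continuous $\phi$ with $\mu(\phi)<0$.
\end{description}
It does not, but the threshold changes. Any polynomial rate is now sufficient, and no logarithmic rate is.

\begin{thm}\label{thm:slow}
\begin{itemize}
\item[i)] Assume (A1)--(A3), and (E$_*$) at $x$. If $v(x)>w(x)$, then there is a positive function $\ell$, slowly varying at infinity, such that $\beta_x(t)\ge\ell(t)$ for all large $t$.
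\item[ii)] For every positive slowly varying $\ell$ there is a problem on $[-1,\infty)$, with $a=b=1$ and $g\equiv r\equiv0$, that satisfies (A1)--(A3) and, at each point $x$, (E$_*$) and $\beta_x(t)=O(\ell(t))$, and in which $w$ is continuous, $w=0$ on $[-1,0)$ and $v=\infty$ on $[-1,0)$.
\end{itemize}
\end{thm}

The paper is organised as follows. Section \ref{sec:removal} removes the truncation at almost every starting point. Its Theorem \ref{thm:ae} gives the first claim of Theorem \ref{thm:main}(i) and the case $\delta=0$ of the second. Section \ref{sec:speed} deals with the remaining points. The case $\delta>0$ follows from Lemma \ref{lem:chord} and Theorem \ref{thm:power}, and Theorem \ref{thm:slow}(i) from Theorem \ref{thm:sv}. The examples that prove part (ii) of both theorems are in Section \ref{sec:examples}.

\section{Removal of the truncation}\label{sec:removal}

Throughout this and the next section (A1)--(A3) are in force, and $\|\cdot\|$ is the supremum norm. For a bounded continuous function $\phi$ we write
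\[
S^\phi_t=\int_0^te^{-\alpha_s}\phi(X_s)\,ds,\qquad \Gamma_\phi(x)=\sup_{\sigma\text{ bounded}}\E^x\{S^\phi_\sigma\}.
\]
We abbreviate the accumulated reward $S^f$ to $S$, the accumulated loss $S^{f^-}$ to $L$, and the discounted time $S^1$ to $A$. The negative part of $S_t$ is denoted by $S_t^-$, so that $S_t^-\le L_t\le at$. As $g$ is bounded, $\tau$ is admissible at $x$ if and only if $A_\tau<\infty$ $\PP^x$-a.s.\ and $\E^x\{S_\tau^-\}<\infty$.

\subsection{Tame stopping times}

Fix $x\in E$. We give a name to the stopping times that cannot beat the bounded ones.

\begin{definition}
An admissible stopping time $\tau$ is \emph{tame} if $\E^x\{Y_\tau\}\le w(x)$ and $\E^x\{S^\phi_\tau\}\le\Gamma_\phi(x)$ for every bounded continuous $\phi\ge f$.
\end{definition}

These expectations exist in $(-\infty,\infty]$, since $S^\phi\ge S$. Bounded stopping times are tame.

\begin{lemma}\label{lem:fatou}
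Let $\tau$ be a stopping time with $A_\tau<\infty$ $\PP^x$-a.s. Let $\tau_n\le\tau$ be tame stopping times such that, almost surely, $\tau_n\to\tau$, with $\tau_n=\tau$ for large $n$ on $\{\tau<\infty\}$. If the variables $S^-_{\tau_n}$ are uniformly integrable, then $\tau$ is tame. In particular, $\tau$ is tame whenever $\E^x\{L_\tau\}<\infty$.
\end{lemma}
\begin{proof}
Let $\phi\ge f$. We have $Y_{\tau_n}\to Y_\tau$ and $S^\phi_{\tau_n}\to S^\phi_\tau$ a.s., and the negative parts of both sequences are at most $S^-_{\tau_n}+\|g\|$. Fatou's lemma shows that $\tau$ is admissible and, in its version for uniformly integrable negative parts, gives the two required inequalities. For the last claim take $\tau_n=\tau\wedge n$ and use $S^-_{\tau_n}\le L_\tau$.
\end{proof}

\subsection{Typical starting points}

At a deterministic time an admissible rule may be deep in debt, because the process may be in a state from which recovery is certain. We shall therefore truncate at visits to a set from which a large recovery is unlikely. Put
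\[
S^*=\sup_{t\ge0}\int_0^tf(X_s)\,ds .
\]
By (A2), the measure $\PP^\mu$ is invariant and mixing, hence ergodic, under $\theta_1$. Since $\mu(f)<0$ and $f$ is bounded, Birkhoff's theorem gives $S^*<\infty$ $\PP^\mu$-a.s. We may thus fix $c>0$ for which the Borel set
\[
G=\big\{y\in E:\ \PP^y\{S^*\le c\}\ge\tfrac12\big\}
\]
has $\mu(G)>0$. Let $\rho_n$ be the $n$-th positive integer $k$ with $X_k\in G$ (infinite if there is none), and define
\[
m_n(y)=\E^y\{\rho_n\},\qquad H=\{y\in E:\ m_n(y)<\infty\text{ for all }n\}.
\]
The following is a standard consequence of Kac's formula.

\begin{lemma}\label{lem:kac}
We have $\mu(H)=1$.
\end{lemma}
\begin{proof}
The induced map $\theta_{\rho_1}$ preserves the restriction of $\PP^\mu$ to $\{X_0\in G\}$, and Kac's formula reads
\begin{equation}\label{eq:kac}
\mu(D)=\sum_{k\ge0}\PP^\mu\{X_0\in G,\ \rho_1>k,\ X_k\in D\}
\end{equation}
for Borel sets $D$, see \cite[Section 1.5]{Aa}. With $D=E$ these two facts give $\E^\mu\{\ind{X_0\in G}\rho_n\}=n$. On $\{\rho_1>k\}$ we have $\rho_n=k+\rho_n\circ\theta_k$, so by the Markov property
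\[
\E^\mu\big\{\ind{X_0\in G,\ \rho_1>k}\,m_n(X_k)\big\}\le n .
\]
Hence every term of \eqref{eq:kac} vanishes for $D=\{m_n=\infty\}$.
\end{proof}

\begin{lemma}\label{lem:key}
Let $\tau$ be admissible at $x$ and let $T\ge0$. If $X_T\in H$ $\PP^x$-a.s.\ on $\{\tau>T\}$, then $\tau$ is tame.
\end{lemma}
\begin{proof}
Let $\eta_n=T+\rho_n\circ\theta_T\ge T+n$ and $\tau_n=\tau\wedge\eta_n$. The hypothesis makes $\tau_n$ finite a.s. We claim that
\begin{equation}\label{eq:ui}
S^-_{\tau_n}\le c+2\,\E^x\{S^-_\tau\,|\,\F_{\tau_n}\}.
\end{equation}
This is clear on $\{\tau\le\eta_n\}\in\F_{\tau_n}$. On the complement $X_{\tau_n}\in G$. Put $I_t=\int_{\tau_n}^tf(X_s)ds$ for $t\ge\tau_n$. Since $I_t\le S^*\circ\theta_{\tau_n}$ and $S^*\ge0$, integration by parts yields
\[
S_t-S_{\tau_n}=e^{-\alpha_t}I_t+\int_{\tau_n}^tI_s\,r(X_s)e^{-\alpha_s}ds\le e^{-\alpha_{\tau_n}}\,S^*\circ\theta_{\tau_n}\le S^*\circ\theta_{\tau_n}.
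\]
So $S^-_\tau\ge(S^-_{\tau_n}-c)^+$ on the event $\{S^*\circ\theta_{\tau_n}\le c\}$. By the strong Markov property this event has conditional probability at least $1/2$ on $\{\eta_n<\tau\}$. This proves \eqref{eq:ui}, and with it the uniform integrability of $(S^-_{\tau_n})$.

By Lemma \ref{lem:fatou} it remains to show that each $\tau_n$ is tame. Let $\tau_{n,k}$ equal $T$ on the event $\{\tau>T,\ m_n(X_T)>k\}$ and $\tau_n$ elsewhere. That event belongs to $\F_T$ and $\tau_n>T$ on it, so $\tau_{n,k}$ is a stopping time and $\tau_{n,k}\le\tau_n$. Moreover $\E^x\{\tau_{n,k}\}\le T+k$, so $\tau_{n,k}$ is tame. Almost surely $\tau_{n,k}=\tau_n$ for large $k$, and $S^-_{\tau_{n,k}}\le aT+S^-_{\tau_n}$. Another application of Lemma \ref{lem:fatou} completes the proof.
\end{proof}

From now on the speed of mixing enters only through
\[
s_x(t)=P_t(x,E\setminus H).
\]
By Lemma \ref{lem:kac}, $s_x(t)$ is at most the mass of the part of $P_t(x,\cdot)$ that is singular with respect to $\mu$. In particular, $s_x(t)\le\beta_x(t)$. For an admissible $\tau$ and $T\ge0$ put
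\[
D_T=\{\tau>T,\ X_T\notin H\},\qquad
\tau^T=\begin{cases}T&\text{on }D_T,\\ \tau&\text{elsewhere.}\end{cases}
\]
Then $\tau^T\le\tau$ is a stopping time, and
\begin{equation}\label{eq:cut}
\PP^x\{D_T\}\le s_x(T),\qquad \E^x\{S^-_{\tau^T}\}\le\E^x\{S_\tau^-\}+aT\,s_x(T).
\end{equation}
Hence $\tau^T$ is admissible and, by Lemma \ref{lem:key}, tame.

\begin{thm}\label{thm:ae}
We have $v(x)=w(x)$ if $x\in H$, and also if $P_T(x,\cdot)\ll\mu$ for some $T$. For every $x\in E$,
\begin{equation}\label{eq:gap}
v(x)\le w(x)+a\liminf_{t\to\infty}t\,s_x(t).
\end{equation}
\end{thm}
\begin{proof}
The first two claims follow from Lemma \ref{lem:key}, with $T=0$ in the first. For an admissible $\tau$, tameness of $\tau^T$ gives
\[
w(x)\ge\E^x\{Y_{\tau^T}\}\ge\E^x\{1_{D_T^c}Y_\tau\}-(aT+\|g\|)\,s_x(T).
\]
Since $\PP^x\{D_T\}\le s_x(T)\to0$ and $Y_\tau^-$ is integrable, the last expectation tends to $\E^x\{Y_\tau\}\in(-\infty,\infty]$. This proves \eqref{eq:gap}.
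\end{proof}

\begin{remark}\label{rem:sf}
Suppose that the process is strongly Feller, that is, $P_t$ maps bounded Borel functions to continuous ones for $t>0$, and that $\mu$ has full support. If $\mu(D)=0$, the continuous function $P_1(\cdot,D)$ vanishes $\mu$-a.e., hence everywhere. So $P_1(x,\cdot)\ll\mu$ for all $x$, and $v\equiv w$.
\end{remark}

\section{Critical speed of convergence}\label{sec:speed}

Estimate \eqref{eq:gap} is of no use when $s_x(t)$ decays more slowly than $1/t$. A margin in the running reward improves it. The margin forces the expected truncated loss of an admissible rule either to stay bounded or to grow at least like a power, while mixing limits this growth from above. The first half of the next lemma is a gambling inequality in the spirit of \cite{DS}; the second rests on Lemma \ref{lem:key}.

\begin{lemma}\label{lem:clock}
Let $\psi\ge f^-$ be bounded and continuous, let $\kappa\in(0,1)$, and assume that $\Gamma:=\Gamma_{f+\kappa\psi}(x)<\infty$. For $\tau$ admissible at $x$ put
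\[
B=S^\psi,\qquad\Phi(T)=\E^x\{B_\tau\wedge T\},\qquad M=\big(\Gamma+\E^x\{S_\tau^-\}\big)/\kappa .
\]
Then
\begin{enumerate}
\item the function $T\mapsto T^{-\kappa}\big(\Phi(T)-M\big)$ is non-decreasing on $(0,\infty)$,
\item $\Phi(T)-M\le(1+a/\kappa)\,T\,s_x(T)$ for all $T>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
As $\kappa B=S^{f+\kappa\psi}-S$, every tame stopping time $\sigma$ satisfies
\begin{equation}\label{eq:tameB}
\kappa\,\E^x\{B_\sigma\}\le\Gamma+\E^x\{S_\sigma^-\}.
\end{equation}
Let
\begin{equation}\label{eq:sigma}
\sigma(T)=\tau\wedge\inf\{t\ge0:\ B_t\ge T\}.
\end{equation}
Then $L_{\sigma(T)}\le B_{\sigma(T)}=B_\tau\wedge T$, so $\sigma(T)$ is tame by Lemma \ref{lem:fatou}, and $S^-_{\sigma(T)}\le T$. On $\{B_\tau<T\}$ we have $\sigma(T)=\tau$. Therefore \eqref{eq:tameB} gives
\[
\kappa\big(\Phi(T)-M\big)\le T\,\PP^x\{B_\tau\ge T\}.
\]
The function $\Phi$ is Lipschitz, and $\Phi'(T)=\PP^x\{B_\tau\ge T\}$ for a.e.\ $T$. So the function in the first assertion is locally Lipschitz with an a.e.\ non-negative derivative.

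For the second assertion apply \eqref{eq:tameB} to $\tau^T$. By \eqref{eq:cut}, $\E^x\{B_{\tau^T}\}\le M+(a/\kappa)Ts_x(T)$. It remains to note that $B_\tau\wedge T\le B_{\tau^T}+T1_{D_T}$.
\end{proof}

\subsection{Gain--loss condition}

The exponent \eqref{eq:p} is best understood through the following condition at $x$, where $p\in(0,1)$:
\begin{description}
\item[(G$_p$)] $\Gamma_{f^+-pf^-}(x)<\infty$.
\end{description}
It says that, up to an additive constant, the expected gross gain of a bounded stopping rule is at most $p$ times its expected gross loss.

\begin{lemma}\label{lem:chord}
If (E$_\delta$) holds at $x$ with $0<\delta<a$, then (G$_p$) holds at $x$ with $p$ given by \eqref{eq:p}.
\end{lemma}
\begin{proof}
The convex function $z\mapsto z^+-pz^-$ and the affine function $z\mapsto\frac b{b+\delta}(z+\delta)$ agree at $z=-a$ and at $z=b$. Hence $f^+-pf^-\le\frac b{b+\delta}(f+\delta)$.
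\end{proof}

The required mixing exponent is this ratio of gains to losses.

\begin{thm}\label{thm:power}
Assume (G$_p$) at $x$ and $\liminf_{t\to\infty}t^ps_x(t)=0$. Then every stopping time $\tau$ admissible at $x$ satisfies $\E^x\{L_\tau\}<\infty$, and $v(x)=w(x)$.
\end{thm}
\begin{proof}
Use Lemma \ref{lem:clock} with $\psi=f^-$ and $\kappa=1-p$, so that $f+\kappa\psi=f^+-pf^-$ and $B=L$. The non-decreasing function $T^{-\kappa}(\Phi(T)-M)$ is at most $(1+a/\kappa)T^ps_x(T)$, whose lower limit is $0$. It is therefore non-positive, and $\E^x\{L_\tau\}=\lim_{T\to\infty}\Phi(T)\le M$. By Lemma \ref{lem:fatou}, $\tau$ is tame.
\end{proof}

\begin{remark}
If (E$_\delta$) also holds at $x$ with $\delta>0$, tameness gives $\delta\,\E^x\{A_\tau\}\le\Gamma_{f+\delta}(x)+\E^x\{S_\tau^-\}<\infty$. For $r\equiv0$ this is the conclusion of Robbins and Samuel \cite{RS}: every admissible stopping time has a finite mean.
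\end{remark}

\subsection{Finiteness for all rewards with a negative mean}

Under (E$_*$) the centred reward is close to a martingale. Its paths are Lipschitz, and we shall see that this leaves it too little room to offset the drift $\mu(f)$.

\begin{thm}\label{thm:sv}
Assume (E$_*$) at $x$. If $v(x)>w(x)$, then $s_x(t)\ge\ell(t)$ for some positive slowly varying function $\ell$ and all large $t$.
\end{thm}
\begin{proof}
Take an admissible $\tau$ that is not tame. We use Lemma \ref{lem:clock} and its notation with $\psi\equiv a$ and $\kappa=|\mu(f)|/(2a)$, which is allowed because $\mu(f+\kappa a)<0$. Here $B=aA\ge L$, so $\Phi(T)\to\infty$ by Lemma \ref{lem:fatou}. The first assertion of Lemma \ref{lem:clock} gives
\begin{equation}\label{eq:scale}
\Phi(T/n)\le M+n^{-\kappa}\Phi(T),\qquad n\ge1 .
\end{equation}
Put $\hat f=f-\mu(f)$ and $\hat S=S^{\hat f}=S+2\kappa B$, and let $\sigma(T)$ be as in \eqref{eq:sigma}. We first prove that
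\begin{equation}\label{eq:small}
\E^x\{|\hat S_{\sigma(T)}|\}=o(\Phi(T)),\qquad T\to\infty .
\end{equation}
If $\sigma\le\sigma(T)$ is a stopping time, then $A_\sigma$ is bounded. By dominated convergence, $\E^x\{S^\phi_\sigma\}\le\Gamma_\phi(x)$ for every bounded continuous $\phi$. Taking $\phi=\pm\hat f-\varepsilon a$ with $\varepsilon>0$, we obtain from (E$_*$) that $|\E^x\{\hat S_\sigma\}|\le\varepsilon\Phi(T)+C_\varepsilon$, where $C_\varepsilon$ depends on neither $\sigma$ nor $T$. Hence
\[
e(T):=\sup_{\sigma\le\sigma(T)}|\E^x\{\hat S_\sigma\}|=o(\Phi(T)).
\]
Fix $n$ and let $\nu_k=\sigma(kT/n)$ for $0\le k\le n$. For $k\ge1$ define
\[
\Delta_k=\hat S_{\nu_k}-\hat S_{\nu_{k-1}},\qquad R_k=\E^x\{\Delta_k\,|\,\F_{\nu_{k-1}}\}.
\]
For $D\in\F_{\nu_{k-1}}$, the time equal to $\nu_k$ on $D$ and to $\nu_{k-1}$ elsewhere is a stopping time. Comparing it with $\nu_{k-1}$ gives $|\E^x\{1_D\Delta_k\}|\le2e(T)$, whence $\E^x\{|R_k|\}\le4e(T)$. Davis's inequality \cite{Da} bounds the $L^1$ norm of a sum of martingale differences by an absolute constant $c_0$ times the $L^1$ norm of its square function. Applied to $\Delta_k-R_k$, it yields
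\[
\E^x\{|\hat S_{\sigma(T)}|\}\le c_0\,\E^x\Big\{\Big(\sum_{k=1}^n\Delta_k^2\Big)^{1/2}\Big\}+4(c_0+1)\,n\,e(T).
\]
We have $|\Delta_k|\le c_1(B_{\nu_k}-B_{\nu_{k-1}})$ with $c_1=\|\hat f\|/a$. Each of these increments of $B$ is at most $B_\tau\wedge(T/n)$, and their sum is $B_\tau\wedge T$. By the Cauchy--Schwarz inequality, the expectation on the right is at most $c_1(\Phi(T/n)\Phi(T))^{1/2}$. In view of \eqref{eq:scale},
\[
\limsup_{T\to\infty}\frac{\E^x\{|\hat S_{\sigma(T)}|\}}{\Phi(T)}\le c_0c_1n^{-\kappa/2}.
\]
Letting $n\to\infty$ proves \eqref{eq:small}.

On $\{B_\tau<T\}$ we have $\sigma(T)=\tau$, and so $2\kappa B_\tau\le|\hat S_{\sigma(T)}|+S_\tau^-$. Consequently,
\[
\Phi(T)-T\,\PP^x\{B_\tau\ge T\}=\E^x\{\ind{B_\tau<T}B_\tau\}=o(\Phi(T)).
\]
Thus $\Phi'(T)/\Phi(T)=(1+o(1))/T$ for a.e.\ $T$. Integration gives $\Phi(zT)/\Phi(T)\to z$ for every $z>0$, which means that $\Phi(T)/T$ is slowly varying. By the second assertion of Lemma \ref{lem:clock}, $s_x(T)$ is at least a constant multiple of $\Phi(T)/T$ for large $T$.
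\end{proof}

\section{Examples}\label{sec:examples}

In this section $g\equiv r\equiv0$, so that $Y=S$ and $w=\Gamma_f$. Constants $C$ may change from line to line and do not depend on the starting point. All four examples have a period of losses, of random length, followed by a period of profit long enough to recover them.

We begin with the basic construction. Let $E=(-\infty,-1]\cup[0,\infty)$. Let $J:[1,\infty)\to[1,\infty)$ and $\lambda:[1,\infty)\to(0,\infty)$ be continuous, with $\lambda(u)\to0$ as $u\to\infty$ and $\int_1^\infty\lambda(u)du=\infty$. The process moves to the left at unit speed, except at $0$, where it is absorbed. From a point $-u\le-1$ it jumps to $J(u)$ at rate $\lambda(u)$. Under $\PP^{-u}$ the time $W$ of the only jump is finite, with
\[
\PP^{-u}\{W>t\}=e^{-\Lambda(u,t)},\qquad\Lambda(u,t)=\int_u^{u+t}\lambda(s)ds,
\]
and the absorption time is $\zeta=W+J(u+W)$. For a starting point $x\ge0$ we have $\zeta=x$. So (A2) holds, with $\mu$ the unit mass at $0$ and $\beta_x(t)=\PP^x\{\zeta>t\}$.

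The semigroup is given by $P_t\phi(x)=\phi((x-t)^+)$ for $x\ge0$ and by
\[
P_t\phi(-u)=e^{-\Lambda(u,t)}\phi(-u-t)+\int_0^t\lambda(u+s)e^{-\Lambda(u,s)}\,P_{t-s}\phi\big(J(u+s)\big)\,ds .
\]
For bounded continuous $\phi$ these expressions are continuous in the starting point, and
\begin{equation}\label{eq:feller}
|P_t\phi(-u)-\phi(-u-t)|\le2\|\phi\|\,\Lambda(u,t)\to0,\qquad u\to\infty .
\end{equation}
Hence (A1) holds.

\begin{lemma}\label{lem:ver}
Let $\phi$ be bounded and continuous, with $\phi(0)\le0$ and $\phi\le k$ on $[0,\infty)$, where $k\ge0$. Then $\Gamma_\phi(x)\le kx$ for $x\ge0$, and
\[
\Gamma_\phi(-u)\le\int_u^\infty\big(\phi(-s)+k\lambda(s)J(s)\big)^+ds,\qquad u\ge1 .
\]
\end{lemma}
\begin{proof}
The first bound holds pathwise. Under $\PP^{-u}$ the process
\[
\ind{W\le t}J(u+W)-\int_0^{t\wedge W}\lambda(u+s)J(u+s)\,ds
\]
is a martingale. For a bounded stopping time $\sigma$ we therefore have
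\begin{align*}
\E^{-u}\{S^\phi_\sigma\}&\le\E^{-u}\Big\{\int_0^{\sigma\wedge W}\phi(-u-s)\,ds+k\,\ind{W\le\sigma}J(u+W)\Big\}\\
&=\E^{-u}\Big\{\int_0^{\sigma\wedge W}\big(\phi(-u-s)+k\lambda(u+s)J(u+s)\big)ds\Big\},
\end{align*}
and the second bound follows.
\end{proof}

\medskip\noindent\textbf{Example 1} (a sure profit at the critical rate). We prove Theorem \ref{thm:main}(ii). Let $f=-a$ on $(-\infty,-1]\cup\{0\}$, let $f=b$ on $[1,\infty)$, and let $f$ be affine on $[0,1]$. Then $\mu(f)=-a$, and (A3) holds. Put $\chi(u)=u^p$ if $\delta>0$ and $\chi\equiv0$ if $\delta=0$. Choose
\[
J(u)=1+\frac{au+\chi(u)}b,\qquad \lambda(u)=\frac{a-\delta}{(b+\delta)J(u)}=\frac{pa}{au+b+\chi(u)}.
\]
Lemma \ref{lem:ver} with $\phi=f+\delta$ and $k=b+\delta$ shows that (E$_\delta$) holds everywhere and that $\Gamma_{f+\delta}(-u)=0$. Thus $w(-u)=0$. For $x\ge0$ we have $w(x)=\int_0^xf^+(y)dy$, so $w$ is continuous on $E$.

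Next, $0\le p/u-\lambda(u)\le p(b+\chi(u))/(au^2)$, and the right-hand side is integrable on $[1,\infty)$. Hence
\begin{equation}\label{eq:tail}
(u/s)^p\le\PP^{-u}\{u+W>s\}\le C\,(u/s)^p,\qquad s\ge u .
\end{equation}
Since $\zeta\le C(u+W)$, this gives \eqref{eq:rate} for $x\le-1$. For $x\ge0$ it follows from $\beta_x(t)=\ind{t<x}$.

Finally, let $\tau$ be the hitting time of the point $1$. Under $\PP^{-u}$ it is finite, and
\[
Y_\tau=-aW+b\big(J(u+W)-1\big)=au+\chi(u+W)\ge a .
\]
So $\tau$ is admissible. If $\delta>0$, the lower bound in \eqref{eq:tail} yields $\E^{-u}\{(u+W)^p\}=\infty$, and $v(-u)=\infty$. \qed

\begin{remark}
The factor $a$ in \eqref{eq:gap} cannot be replaced by a smaller one that depends on $a$ alone. Indeed, for $\delta=0$ the example has $v(-u)-w(-u)\ge au$ and $t\beta_{-u}(t)\to(1+a/b)(u+b/a)$. Now let $u\to\infty$ and then $b\to\infty$.
\end{remark}

\begin{remark}
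Large jumps are not the cause of the gap. The map $-u\mapsto(J(u),1)$, $x\mapsto(x,0)$ embeds $E$ in the plane so that every jump has length one. Nor does discounting at equilibrium close it. If $r$ vanishes outside $[0,1]$, then Lemma \ref{lem:ver} and the value of $Y_\tau$ are unchanged, and one may have $\mu(r)>0$.
\end{remark}

\medskip\noindent\textbf{Example 2} (an invariant measure with full support). Let $\delta>0$ and keep $J$ and $\lambda$ from Example 1. Take
\[
E=\big((-\infty,-1]\times[0,1]\big)\cup\big([0,\infty)\times\{0\}\big),
\]
and let $f$ be the same function of the first coordinate as before. Away from the origin $o$ the process moves to the left at unit speed. From $(-u,z)$ it jumps to $(J(u),0)$ at rate $\lambda(u)$ and to $o$ at rate $z/\sqrt u$. It stays at $o$ for an exponential time of mean one and then jumps to $(-1,Z)$, where $Z$ has density $5z^4$ on $[0,1]$.

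The jump rates are bounded, so $t\mapsto P_t\phi(o)$ is continuous for $\phi\in\mathcal C_0$. On the half-line, $P_t\phi(x,0)$ equals $\phi(x-t,0)$ for $t\le x$ and $P_{t-x}\phi(o)$ for $t\ge x$, and is thus jointly continuous. Conditioning on the first jump gives continuity on the strip. The rates vanish at infinity, so (A1) follows as in \eqref{eq:feller}.

The process regenerates on entering $o$, and the length of a cycle has a density. The time $W$ spent in the strip after entering it at $(-1,z)$ exceeds $t$ with probability at most $\exp(-2z(\sqrt{1+t}-1))$. So $(1+W)^2$ has conditional mean at most $Cz^{-4}$. The remainder of the cycle lasts at most $C(1+W)$, and by the choice of $Z$ the cycle length has a finite second moment. A regenerative process started at a regeneration, whose cycle length has a density and a finite second moment, converges in total variation at rate $O(1/t)$ to the normalised occupation measure $\mu$ of a cycle \cite[Chapter 10]{Th}. Here $\mu$ charges every non-empty open set. If $\zeta$ is the hitting time of $o$, then
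\[
\beta_x(t)\le\PP^x\{\zeta>t/2\}+\sup_{s\ge t/2}\beta_o(s),
\]
and $\zeta$ is stochastically no larger than the absorption time in Example 1. This proves (A2) and \eqref{eq:rate}.

Let $V=0$ on the strip and $V(x,0)=(b+\delta)x$ on the half-line. Between jumps, $V(X_t)+S^{f+\delta}_t$ has slope $\delta-a$ on the strip and a non-positive slope elsewhere. Only the jumps to $(J(u),0)$ change $V$, and their compensator grows at rate $\lambda(u)(b+\delta)J(u)=a-\delta$. So $V(X_t)+S^{f+\delta}_t$ is a supermartingale and $\Gamma_{f+\delta}\le V$. Hence (E$_\delta$) holds everywhere, which together with (A2) implies $\mu(f)\le-\delta$, and $w=0$ on the strip. From the edge $z=0$ the process evolves as in Example 1 until it reaches $o$. Therefore $v(-u,0)=\infty$, again with a sure profit. \qed

\medskip\noindent\textbf{Example 3} (a strongly Feller process). Let $\delta>0$ and choose $q$ with $\max(p,1-p)<q<1$. For $n\ge1$ put
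\[
J_n=\Big\lceil\frac{an+n^q}b\Big\rceil,\qquad\lambda_n=\frac{a-\delta}{(b+\delta)J_n}=\frac pn+O(n^{q-2}).
\]
Consider the Markov chain on $\mathbb Z$ that jumps from $-n$ to $-n-1$ at rate $1$, from $-n$ to $J_n$ at rate $\lambda_n$, from $n$ to $n-1$ at rate $1$, and is absorbed at $0$. Its generator is a bounded operator on $\mathcal C_0$, so (A1) holds. It is strongly Feller because the space is discrete. Let $f=b$ on the positive integers and $f=-a$ elsewhere. The generator applied to $V(x)=(b+\delta)x^+\ge0$ is at most $-(f+\delta)$. By Dynkin's formula and localisation, $\Gamma_{f+\delta}\le V$. Hence (E$_\delta$) holds everywhere and $w(-n)=0$.

Start at $-n$, and let $-N$ be the last negative state visited. For $k\ge n$,
\begin{equation}\label{eq:N}
C^{-1}(n/k)^p\le\PP^{-n}\{N>k\}=\prod_{j=n}^k(1+\lambda_j)^{-1}\le C\,(n/k)^p .
\end{equation}
Given $N$, the holding times before the absorption time $\zeta$ are independent and exponential. At most $N$ of them, with means at most one, are spent in negative states, and $J_N$ of them, with mean one, in positive states. So $\E^{-n}\{\zeta\,|\,N\}\le CN$. By Markov's inequality, \eqref{eq:N} and $p<1$,
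\[
\PP^{-n}\{\zeta>t\}\le\E^{-n}\{1\wedge(CN/t)\}\le C\,(n/t)^p .
\]
For $x\ge0$ we have $\PP^x\{\zeta>t\}\le1\wedge(x/t)$. This proves (A2), with $\mu$ the unit mass at $0$, as well as (A3) and \eqref{eq:rate}.

Given $N$, the reward $Y_\zeta$ has mean $m\ge bJ_N-aN\ge N^q$ and variance at most $CN$. The inequality $y^-\le(y-m)^2/(4m)$, valid for $m>0$, gives $\E^{-n}\{Y_\zeta^-\,|\,N\}\le CN^{1-q}$. Since $1-q<p<q$, \eqref{eq:N} shows that $N^{1-q}$ is integrable and $N^q$ is not. So $\zeta$ is admissible and $v(-n)=\infty$.

Note also that $|X_T|\le C(1+|x|+\Pi)$, where $\Pi$ is a Poisson variable with mean $T$. Hence $\E^x\{(1+|X_T|)^p\}<\infty$, and this chain meets conditions (i)--(iii) of \cite[Theorem 1.1]{PS14} in every respect but one: its rate $(1+t)^{-p}$ is not integrable. \qed

\medskip\noindent\textbf{Example 4} (slowly varying rates). We prove Theorem \ref{thm:slow}(ii). By Karamata's representation \cite[Theorem 1.3.1]{BGT}, for large $t$ we have $\ell(t)=c(t)\exp\big(\int_{t_0}^t\eta(s)s^{-1}ds\big)$, where $c(t)$ has a positive finite limit and $\eta(s)\to0$. Choose a continuous function $\varepsilon:[1,\infty)\to(0,1/3]$ that tends to $0$ and satisfies $\varepsilon(s)\ge|\eta(s)|+1/\log s$ for large $s$. Then
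\[
\ell_0(t)=\exp\Big(-\int_1^t\frac{\varepsilon(s)}s\,ds\Big)
\]
is slowly varying, tends to $0$ and is $O(\ell(t))$.

Use the basic construction with $J(u)=2u+1$ and $\lambda(u)=\varepsilon(u)/u$, and relabel each state $-u\le-1$ as $-1/u$. The state space becomes $[-1,\infty)$, and during the period of losses the process approaches the absorbing state from the left. By \eqref{eq:feller}, $P_t\phi$ is continuous at $0$ for $\phi\in\mathcal C_0$, so (A1) holds in the new topology. Starting from $x=-1/u$, we have $\PP^x\{W>t\}=\ell_0(u+t)/\ell_0(u)$ and $\zeta=3W+2u+1$. Hence $\beta_x(t)\sim\ell_0(t)/\ell_0(u)=O(\ell(t))$, with a constant that is unbounded as $x\uparrow0$. For $x\ge0$, $\beta_x(t)$ vanishes for $t\ge x$.

Let $\phi$ be bounded and continuous on $[-1,\infty)$ with $\mu(\phi)=\phi(0)<0$. We have $\phi(-1/s)\to\phi(0)$ and $\lambda(s)J(s)\le3\varepsilon(s)\to0$. So the integrand in Lemma \ref{lem:ver}, with $k=\|\phi\|$, vanishes for large $s$. Thus $\Gamma_\phi$ is bounded on compact sets, and (E$_*$) holds at every point.

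Finally, let $f=-1$ on $[-1,0]$, let $f=1$ on $[1,\infty)$, and let $f$ be affine on $[0,1]$. Since $\lambda J\le1$, Lemma \ref{lem:ver} gives $w=0$ on $[-1,0]$. As $w(x)=\int_0^xf^+(y)dy$ for $x\ge0$, the function $w$ is continuous. From $x=-1/u$ the hitting time $\tau$ of the point $1$ earns $Y_\tau=2u+W\ge2$. The tail of $W$ is slowly varying, so $\E^x\{W\}=\infty$ and $v(x)=\infty$. \qed

\begin{thebibliography}{99}
\bibitem{Aa} J. Aaronson, \emph{An introduction to infinite ergodic theory}, American Mathematical Society, 1997.
\bibitem{Al} G. Alsmeyer, \emph{On the existence of moments of stopped sums in Markov renewal theory}, Probab. Math. Statist. \textbf{23} (2003), 389--411.
\bibitem{AGY} J. Az\'ema, R.F. Gundy and M. Yor, \emph{Sur l'int\'egrabilit\'e uniforme des martingales continues}, S\'eminaire de Probabilit\'es XIV, Lecture Notes in Math. 784, Springer, 1980, 53--61.
\bibitem{BGT} N.H. Bingham, C.M. Goldie and J.L. Teugels, \emph{Regular variation}, Cambridge University Press, 1987.
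\bibitem{CRS} Y.S. Chow, H. Robbins and D. Siegmund, \emph{Great expectations: the theory of optimal stopping}, Houghton Mifflin, 1971.
\bibitem{Da} B. Davis, \emph{On the integrability of the martingale square function}, Israel J. Math. \textbf{8} (1970), 187--190.
\bibitem{DS} L.E. Dubins and L.J. Savage, \emph{How to gamble if you must: inequalities for stochastic processes}, McGraw-Hill, 1965.
\bibitem{FL} C.D. Fuh and T.L. Lai, \emph{Wald's equations, first passage times and moments of ladder variables in Markov random walks}, J. Appl. Probab. \textbf{35} (1998), 566--580.
\bibitem{No} A.A. Novikov, \emph{Martingales, Tauberian theorem, and strategies of gambling}, Theory Probab. Appl. \textbf{41} (1997), 716--729.
\bibitem{PS14} J. Palczewski and \L. Stettner, \emph{Infinite horizon stopping problems with (nearly) total reward criteria}, Stochastic Process. Appl. \textbf{124} (2014), 3887--3920; arXiv:1401.6905.
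\bibitem{PS16a} J. Palczewski and \L. Stettner, \emph{Undiscounted optimal stopping with unbounded rewards}, arXiv:1607.06018, 2016.
\bibitem{PS16b} J. Palczewski and \L. Stettner, \emph{Impulse control maximising average cost per unit time: a non-uniformly ergodic case}, arXiv:1606.08731, 2016.
\bibitem{RS} H. Robbins and E. Samuel, \emph{An extension of a lemma of Wald}, J. Appl. Probab. \textbf{3} (1966), 272--273.
\bibitem{Th} H. Thorisson, \emph{Coupling, stationarity, and regeneration}, Springer, 2000.
\end{thebibliography}

\end{document}
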